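# Minimax-optimal nonparametric multi-product dynamic pricing via self-tuning price perturbation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dynamic pricing with demand learning; Online learning; Simultaneous perturbation stochastic approximation (SPSA); Minimax regret; Revenue management

**Abstract.** We study a seller who prices $d$ products over $T$ periods without a parametric demand model. Yang, Zhang, Hu, and Hu (2024) proved that an SPSA policy has regret $O(\sqrt T)$ when the revenue function satisfies a secant condition with constant $K$, a gradient envelope with constant $L_1$, and a Hessian bound with constant $L_2$. These conditions do not imply concavity. Let $\kappa_i=L_i/K$ and let $\sigma$ be the noise level. We give a policy whose regret is at most of order $\sigma d\,\kappa_1\min\{\kappa_1,\sqrt{\kappa_2}\}\sqrt T$, plus a term independent of $T$. The Hessian bound may be dropped altogether. The policy posts two prices per stage and knows neither $L_1$ nor $L_2$. We also prove that no policy can improve this order when $d\ge\min\{\kappa_1^2,\kappa_2\}$ and $\kappa_1$ exceeds a universal constant. In this high-dimensional regime, the minimax regret and the minimax mean-squared error of the price are thereby determined up to universal constants.

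## 1. Introduction

A seller who does not know how demand responds to prices has to experiment, and each experiment forgoes some revenue. Even in parametric models, the resulting regret over $T$ periods is generally of order at least $\sqrt T$ (Broder & Rusmevichientong, 2012; Keskin & Zeevi, 2014). Stochastic approximation attains this order without a parametric model. Hong, Li, and Luo (2020) used the Kiefer–Wolfowitz method, which posts $d+1$ prices per update. Yang et al. (2024) reduced this number to two with the SPSA method of Spall (1992). Their main theorem yields a mean-squared error (MSE) of order $n^{-1/2}$ after $n$ updates, and hence regret $O(\sqrt T)$.

The exponent of $T$ is therefore settled, and the difficulty of a market shows in the coefficient of $\sqrt T$. This coefficient depends on the number of products, on the noise level $\sigma$, and on two condition numbers. The first, $\kappa_1$, compares the size of the revenue gradient with its component toward the optimal price. The second, $\kappa_2\ge\kappa_1$, makes the same comparison for the curvature. Both can be large when products differ in price sensitivity or are close substitutes. The customary analysis bounds the norm of the bias of the gradient estimate. It leads to a coefficient of order $\sigma d\kappa_1\kappa_2$ (Remark 1) and gives nothing when the curvature is unbounded.

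We show that the correct coefficient in high dimension is
$$\sigma d\,\kappa_1\sqrt\lambda,\qquad \lambda:=\min\{\kappa_1^2,\kappa_2\}.$$
The upper bound rests on one observation. The harm done by perturbing prices is controlled by a single scalar, and the revenue difference between two suitably drawn prices estimates that scalar without bias. The seller can accumulate these estimates and shrink the perturbation when their total becomes large.

The contributions are as follows.

- We prove finite-time MSE and regret bounds whose leading terms improve on the customary ones by a factor of order at least $\sqrt{\kappa_2}$. They have no logarithmic factors and remain valid without a Hessian bound, so the revenue function may have kinks.
- The policy attaining these bounds tunes its own perturbation size. It does not need to know $\kappa_1$, $\kappa_2$, or whether the revenue function is smooth.
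- We prove matching lower bounds for $d\ge\lambda$ and $\kappa_1$ above a universal constant. They apply to all policies, including those that know the problem constants and use the full demand vector. The minimax regret has order $\sigma d\kappa^{3/2}\sqrt T$ when $\kappa_1=\kappa_2=\kappa$, and order $\sigma d\kappa_1^2\sqrt T$ without a Hessian bound.

Section 2 discusses earlier work. Section 3 describes the model and the policy. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. The main proofs are in the appendices.

## 2. Related literature

The closest pricing papers are Hong et al. (2020) and Yang et al. (2024). The latter builds on the finite-time analysis of Broadie, Cicek, and Zeevi (2011), who also proposed adjusting the tuning sequences during a run. Yang et al. (2024, Remark 3) already obtain an MSE linear in $d$. Our gains concern the assumptions, the condition numbers, and optimality in all parameters jointly. Yang, Xu, Hu, and Hu (2026) treat non-stationary markets, which we do not consider.

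More is known under concavity. For smooth, strongly concave rewards, the order $d\sqrt T$ is studied by Shamir (2013) and Akhavan, Pontil, and Tsybakov (2020). For general concave rewards, regret $d^{3/2}\sqrt T$ is attainable up to logarithms, even against an adversary (Bakhtiari, Jamieson, Lattimore, & Ratliff, 2026), and Rajaraman and Han (2026) prove a lower bound with exponent $4/3$. Obozov, Dvinskikh, and Gasnikov (2026, Theorem 2) determine the effect of a condition number $\kappa\le\sqrt d$ on the terminal error of concave problems. These upper bounds do not cover the class of Yang et al. (2024), which contains non-concave functions.

In optimization, the first two conditions defining that class are called the restricted secant inequality and the upper error bound. Guille-Escuret, Goujaud, Ibrahim, and Mitliagkas (2022) study them with exact gradients. Zeroth-order methods for related smooth classes are analyzed by Akhavan, Chzhen, Pontil, and Tsybakov (2024) under the Polyak–Łojasiewicz condition, and by Gbaguidi and Hermant (2026) under quasar-convexity. We know of no published matching regret bounds in the condition numbers for the present class.

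Several of our tools come from earlier work. The spherical gradient estimate is that of Flaxman, Kalai, and McMahan (2005), and its variance is controlled as in Shamir (2017) and Akhavan et al. (2024). Lee and Valiant (2016) used the derivative of a smoothed function with respect to the smoothing width in a cutting-plane method for star-convex functions. We feed such a derivative into a virtual queue, in the sense of Neely (2010).

Our lower bound starts from the hidden tube of Rajaraman and Han (2026). It uses their posterior-information method, which Nguyen and Do (2026) developed further with a Sobolev inequality. We exploit non-concavity in two ways. A logarithmic wall around the tube extends the range of condition numbers from $\sqrt d$ to $d$, and a hidden peak multiplies the regret by $\kappa_1$.

## 3. Self-tuning pricing policy

### 3.1. Basic model

In period $t=1,\dots,T$, the seller posts a price vector $\tilde{\mathbf p}_t$ in an open convex set $\mathcal P\subseteq\mathbb R^d$. The seller then observes a random demand vector $\mathbf D(\tilde{\mathbf p}_t)$ and earns $F(\tilde{\mathbf p}_t)=\tilde{\mathbf p}_t^{\mathsf T}\mathbf D(\tilde{\mathbf p}_t)$. The expected revenue $f(\mathbf p)=\mathsf E[F(\mathbf p)]$ is unknown and has maximum $f^*=f(\mathbf p^*)$. A policy $\Psi$ selects prices using past prices, past demands, and private randomness. Its regret is
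$$R(T,\Psi)=\sum_{t=1}^T\mathsf E\big[f^*-f(\tilde{\mathbf p}_t)\big].$$

As in the truncated policy of Yang et al. (2024), the seller knows a compact convex set $\mathcal P_0$ containing $\mathbf p^*$, such as a box of price limits. Let $B$ be its diameter and $\Pi$ the Euclidean projection onto it. We assume that, for some known $\bar c\in(0,B]$, all points within distance $\bar c$ of $\mathcal P_0$ lie in $\mathcal P$. Remark 2 covers the case without price limits.

### 3.2. Algorithm description

The policy runs in stages of two periods. Its inputs include the constants $K$ and $\sigma$ of Section 4. Put
$$s=\sigma d,\qquad n_0=\frac{s^2}{K^2\bar c^4},\qquad m_n=n+n_0 .$$

**Self-tuning pricing policy $\Psi^{\rm ST}$**

**Step 0: Initialization.** Choose $\mathbf p_1\in\mathcal P_0$. Set $Q_1=0$ and $n=1$.

**Step 1: Price experimentation.** Set
$$a_n=\frac{2}{Km_n},\qquad c_n=\frac{s}{\sqrt{K(Q_n+s\sqrt{m_n})}} .$$
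Independently draw $U_n$ uniformly from the unit sphere and $V_n$ uniformly from the unit ball.

- Post $\mathbf p_n+c_nU_n$ and record the revenue $F_n^+$.
- Post $\mathbf p_n+c_nV_n$ and record the revenue $F_n^-$.

**Step 2: Updating.** With $Y_n=d\,(F_n^--F_n^+)$, compute
$$\mathbf p_{n+1}=\Pi\Big(\mathbf p_n-\frac{a_n}{c_n}Y_nU_n\Big),\qquad Q_{n+1}=\max\{Q_n+Y_n,0\}.$$
Increase $n$ by one and return to Step 1 until the horizon ends.

The statistic $Y_n$ serves two purposes. Its correlation with $U_n$ estimates a smoothed gradient, and its mean measures the revenue lost by widening the perturbation. The variable $Q_n$ accumulates this loss. The definition of $c_n$ gives
$$c_n^2\le\frac{s}{K\sqrt{m_n}}\le\bar c^2,\qquad KQ_nc_n^2\le s^2,\qquad \frac{s^2}{Kc_n^2}=Q_n+s\sqrt{m_n}. \tag{1}$$
In particular, every posted price is feasible.

## 4. Finite-time regret analysis

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The symbol $\asymp$ denotes equality up to universal constant factors.

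**Assumptions.**

**A1 (Shape).** *The function $f$ is locally Lipschitz on $\mathcal P$. There are constants $0<K\le L_1<\infty$ and $L_2\in[L_1,\infty]$ such that:*

(a) $(\mathbf p-\mathbf p^*)^{\mathsf T}\nabla f(\mathbf p)\le-K\|\mathbf p-\mathbf p^*\|^2$ *for almost every* $\mathbf p\in\mathcal P$;

(b) $\|\nabla f(\mathbf p)\|\le L_1\|\mathbf p-\mathbf p^*\|$ *for almost every* $\mathbf p\in\mathcal P$;

(c) *if $L_2<\infty$, then $\nabla f$ is $L_2$-Lipschitz on $\mathcal P$.*

**A2 (Bounded variance).** *Given the past and the two prices of a stage, each revenue has mean $f$ at its price. The difference of the two revenues has conditional variance at most $\sigma^2$, where $\sigma>0$.*

Parts (a) and (b) are those of Yang et al. (2024), without twice differentiability. Part (c) imposes nothing when $L_2=\infty$. When $L_2$ is finite, it follows from a bound over $\mathcal P$ on the maximum absolute row sum of the Hessian, which is the norm used in that paper. Requiring $L_1\le L_2$ loses nothing, because (c) implies (b) with constant $L_2$. Assumption A2 is their variance condition, applied to our pair of prices. It permits heavy tails and common random numbers.

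Integrating the Lipschitz bound from (b) along a segment gives
$$0\le f^*-f(\mathbf p)\le\tfrac12L_1\|\mathbf p-\mathbf p^*\|^2. \tag{2}$$
Define
$$\kappa_1=\frac{L_1}K,\qquad\kappa_2=\frac{L_2}K,\qquad\lambda=\min\{\kappa_1^2,\kappa_2\},\qquad N_0=\max\{72d\kappa_1^2,\,n_0\}.$$

**Theorem 1.** *Under A1 and A2, the iterates of $\Psi^{\rm ST}$ satisfy, for all $d\ge1$ and $n\ge1$,*
$$\mathsf E\|\mathbf p_{n+1}-\mathbf p^*\|^2+\frac2n\sum_{j=1}^n\mathsf E\|\mathbf p_j-\mathbf p^*\|^2\le\frac{250\,\sigma d\sqrt\lambda}{K\sqrt n}+\frac{8N_0B^2}{n}.$$

**Proof.** See Appendix A. □

**Corollary 1.** *Under A1 and A2, for all $T\ge1$,*
$$R(T,\Psi^{\rm ST})\le127\,\sigma d\,\kappa_1\sqrt{\lambda T}+4N_0L_1B^2 .$$

**Proof.** The vectors $U_n$ and $V_n$ are centered and have norm at most one. By (2), stage $n$ costs at most $L_1\mathsf E[\|\mathbf p_n-\mathbf p^*\|^2+c_n^2]$. There are at most $T$ stages, and (1) gives $\sum_{n\le T}c_n^2\le2s\sqrt T/K$. Apply Theorem 1 with $n=T$ and use $\lambda\ge1$. □

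**Remark 1.** At perturbation radius $c$, the customary argument bounds the gradient bias by $L_2c$. It then balances $\kappa_2^2c^2$ against the variance term $\sigma^2d^2/(K^2c^2n)$. This gives MSE of order $\sigma d\kappa_2/(K\sqrt n)$ and regret of order $\sigma d\kappa_1\kappa_2\sqrt T$. Theorem 1 and Corollary 1 replace $\kappa_2$ by $\min\{\kappa_1,\sqrt{\kappa_2}\}$ in both expressions.

**Remark 2.** Price limits are unnecessary if the constants are known. Let $\mathcal P=\mathbb R^d$, omit the projection, and take $n_0=72d\kappa_1^2$ and $c_n^2=s/(K\sqrt{\lambda m_n})$. The left side of Theorem 1 is then at most
$$\frac{52\,\sigma d\sqrt\lambda}{K\sqrt n}+\frac{2n_0\|\mathbf p_1-\mathbf p^*\|^2}{n},$$
as shown at the end of Appendix A. A regret bound of the same order follows as in Corollary 1.

## 5. Minimax optimality

We now allow an arbitrary policy, which may know $T$ and all constants in A1 and A2. At the end of the horizon, it also reports a price $\hat{\mathbf p}\in\mathcal P$. Put
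$$\mathcal E_T=\min\Big\{B^2,\ \frac{\sigma d\sqrt{\min\{\lambda,d\}}}{K\sqrt T}\Big\}.$$

**Theorem 2.** *There are universal constants $\kappa_0\ge6$ and $\gamma_0>0$ with the following property. Suppose that $\mathcal P_0$ is a ball, $\mathbf 0\notin\mathcal P$, $d\ge6$, and $\kappa_0\le\kappa_1\le2^d$. For every $T\ge1$ and every policy $\Psi$, there is a market satisfying A1 and A2, with $\mathbf p^*\in\mathcal P_0$, in which*
$$R(T,\Psi)\ge\gamma_0L_1T\mathcal E_T,\qquad \mathsf E[f^*-f(\hat{\mathbf p})]\ge\gamma_0L_1\mathcal E_T,\qquad\mathsf E\|\hat{\mathbf p}-\mathbf p^*\|^2\ge\gamma_0\mathcal E_T .$$
*In this market, $f$ is twice continuously differentiable, and the demand shocks are Gaussian and independent across products and periods.*

**Proof.** See Appendix B. □

Let $\mathfrak R_T$ and $\mathfrak M_T$ be the smallest worst-case regret and the smallest worst-case MSE attainable over markets satisfying A1 and A2 with $\mathbf p^*\in\mathcal P_0$.

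**Corollary 2.** *Suppose that $\mathcal P_0$ is a ball, $\mathbf 0\notin\mathcal P$, $\bar c=B$, $\kappa_1\ge\kappa_0$, and $d\ge\lambda$. For all sufficiently large $T$,*
$$\mathfrak R_T\asymp\min\big\{L_1B^2T,\ \sigma d\,\kappa_1\sqrt{\lambda T}\big\},\qquad\mathfrak M_T\asymp\min\Big\{B^2,\ \frac{\sigma d\sqrt\lambda}{K\sqrt T}\Big\}.$$
*If $\sigma\sqrt{d\lambda}\ge L_1B^2$, both relations hold for every $T\ge1$.*

**Proof.** Since $6\le\kappa_1\le\lambda\le d$, Theorem 2 gives the lower bounds. Corollary 1 and Theorem 1, with $n=\lfloor T/2\rfloor$, give the upper bounds for large $T$.

For the last claim, put $T_0=s^2\lambda/(K^2B^4)$. If $T<T_0$, any fixed price in $\mathcal P_0$ attains the first term of each minimum. The condition on $\sigma$ gives $d\kappa_1^2\le T_0$, and also $n_0\le T_0$. Hence for $T\ge T_0$ we have $N_0B^2\le72B^2\sqrt{T_0T}=72s\sqrt{\lambda T}/K$. The terms involving $N_0$ are thus absorbed in the leading terms. □

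**Remark 3.** Take $\sigma=1$ and $\kappa_1=\kappa_2=\kappa$, with $\kappa_0\le\kappa\le d$. Theorems 1 and 2 and inequality (2) show that order $d^2\kappa^3/\varepsilon^2$ periods are necessary and sufficient to find a price with small expected revenue gap $\varepsilon$. For smooth, strongly concave functions with $\kappa\le\sqrt d$, the order is $d^2\kappa/\varepsilon^2$ (Obozov et al., 2026). Replacing strong concavity by A1(a) therefore costs a factor of order $\kappa^2$ in learning time.

## 6. Conclusion

The $\sqrt T$ guarantee for simultaneous price perturbation does not require a Hessian bound. With one price on a sphere and one inside it, the seller can tune the perturbation from revenue data and attain the minimax order in high dimension.

Some questions remain. For $d<\lambda$, the leading terms of our bounds differ by a factor of order $\sqrt{\lambda/d}$. The lower bound measures curvature in the spectral norm, and we do not claim sharpness for the smaller class defined by a row-sum bound with the same constant. Its universal constants are far from optimized. Finally, the policy still uses $K$ and $\sigma$, and it would be useful to know whether these can also be learned at no cost in order.

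## Appendix A. Proof of Theorem 1

Write $g=f^*-f$ and $w_n=\mathbf p_n-\mathbf p^*$. Let $\mathsf E_n$ denote expectation given the history before stage $n$, and put $b_n=\mathsf E_nY_n$.

**Lemma 1.** *At every stage,*
$$c_n^{-1}\langle w_n,\mathsf E_n[Y_nU_n]\rangle\ge K\|w_n\|^2-b_n, \tag{A.1}$$
$$b_n\le\min\{L_2c_n^2,\ L_1c_n(\|w_n\|+c_n)\}, \tag{A.2}$$
$$\mathsf E_nY_n^2\le s^2+18dL_1^2c_n^2(\|w_n\|^2+c_n^2). \tag{A.3}$$

**Proof.** Condition on the history and drop the index $n$. The function $\psi(v)=g(\mathbf p+cv)$ is Lipschitz on the unit ball with constant $\beta=L_1c(\|w\|+c)$. Given $U$ and $V$, the variable $Y$ has mean $d(\psi(U)-\psi(V))$ and variance at most $s^2$.

The divergence theorem gives
$$d\,\mathsf E[\psi(U)U]=\mathsf E\nabla\psi(V),\qquad d\,\mathsf E\psi(U)=d\,\mathsf E\psi(V)+\mathsf E\langle V,\nabla\psi(V)\rangle .$$
Since $U$ is centered and independent of $V$, it follows that
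$$c^{-1}\mathsf E[YU]=\mathsf E\nabla g(\mathbf p+cV),\qquad b=\mathsf E\langle cV,\nabla g(\mathbf p+cV)\rangle .$$
By A1(a),
$$c^{-1}\langle w,\mathsf E[YU]\rangle+b=\mathsf E\langle w+cV,\nabla g(\mathbf p+cV)\rangle\ge K\,\mathsf E\|w+cV\|^2\ge K\|w\|^2 .$$
This proves (A.1).

The formula for $b$ gives $b\le\beta$. If $L_2<\infty$, we may subtract $\nabla g(\mathbf p)$ in that formula because $\mathsf EV=0$. This gives $b\le L_2c^2$ and proves (A.2).

For $d\ge2$, the Poincaré inequality on the sphere gives $\mathsf{Var}\,\psi(U)\le\beta^2/(d-1)$. For $d=1$, the variance is at most $\beta^2$. In both cases it is at most $2\beta^2/d$. Write $V=\varrho U'$, where $U'$ is an independent copy of $U$ and $\mathsf E(1-\varrho)^2=2/((d+1)(d+2))\le1/d$. The triangle inequality in $L^2$ yields
$$\big(\mathsf E(\psi(U)-\psi(V))^2\big)^{1/2}\le\big(2\,\mathsf{Var}\,\psi(U)\big)^{1/2}+\beta/\sqrt d\le3\beta/\sqrt d .$$
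Thus $\mathsf EY^2\le s^2+9d\beta^2$, which implies (A.3). □

Put $e_n=\mathsf E\|w_n\|^2\le B^2$, $q_n=(\mathsf EQ_n^2)^{1/2}$, and $Z=KB^2N_0$. Each $q_n$ is finite by (1) and (A.3).

**Step 1: The price error in terms of $Q_n$.** Projection does not increase the distance to $\mathbf p^*$. Expanding the square and using (A.1) and (A.3), we obtain
$$Km_n\mathsf E_n\|w_{n+1}\|^2\le K(m_n-4)\|w_n\|^2+4b_n+\frac{4s^2}{Km_nc_n^2}+\frac{72d\kappa_1^2}{m_n}K(\|w_n\|^2+c_n^2).$$
Let $n_1$ be the first $n\ge1$ with $m_n\ge72d\kappa_1^2$. For $n\ge n_1$,
$$Km_n\mathsf E_n\|w_{n+1}\|^2\le K(m_n-3)\|w_n\|^2+4b_n+\frac{4s^2}{Km_nc_n^2}+Kc_n^2. \tag{A.4}$$

Define
$$W_n=K(m_n-1)e_n+2K\sum_{j<n}e_j .$$
For $n\le n_1$ we have $n-1\le m_n-1\le N_0$, so $W_n\le3Z$. For $n\ge n_1$, combine (A.4) with (1), $m_n\ge n$, and $Y_n\le Q_{n+1}-Q_n$ to get
$$W_{n+1}-W_n\le4(\mathsf EQ_{n+1}-\mathsf EQ_n)+\frac{4q_n}{n}+\frac{5s}{\sqrt n}.$$
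Summing from $n_1$ and using $Q_{n_1}\ge0$ shows that, for every $n\ge1$,
$$W_n\le3Z+4q_n+4\sum_{j<n}\frac{q_j}{j}+10s\sqrt n .$$

Fix $N\ge1$ and set
$$\Lambda=s\sqrt{\lambda N},\qquad\bar q=\max_{n\le N}(N/n)^{1/4}q_n .$$
Then $q_n\le\bar q$ for $n\le N$, and $\sum_{j\le N}q_j/j\le\bar qN^{-1/4}\sum_{j\le N}j^{-3/4}\le4\bar q$. Therefore
$$W_n\le\bar W:=3Z+20\bar q+10\Lambda\qquad(n\le N). \tag{A.5}$$

**Step 2: $Q_n$ in terms of the price error.** We claim that
$$Q_jb_j\le\lambda s^2+s\sqrt{\lambda KQ_j}\,\|w_j\| .$$
If $\lambda=\kappa_2$, then (A.2) and (1) give $Q_jb_j\le L_2Q_jc_j^2\le\lambda s^2$. If $\lambda=\kappa_1^2$, they give $Q_jb_j\le\kappa_1s\sqrt{KQ_j}\|w_j\|+\kappa_1s^2$. The claim holds in both cases.

Let $n\le N$. The Cauchy–Schwarz inequality, (A.5), and $\bar q\le\bar W/20$ imply
$$\sum_{j<n}\mathsf E[Q_jb_j]\le\lambda s^2n+s\sqrt\lambda\,\sqrt{n\bar q}\,\sqrt{\bar W/2}\le\lambda s^2n+\tfrac16s\sqrt{\lambda n}\,\bar W .$$
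Also, (A.3), (1), and $\|w_j\|^2+c_j^2\le2B^2$ give $\mathsf EY_j^2\le s^2+Zs/(2\sqrt j)$. Since $Q_1=0$ and $Q_{j+1}^2\le(Q_j+Y_j)^2$,
$$q_n^2\le2\sum_{j<n}\mathsf E[Q_jb_j]+s^2n+Zs\sqrt n\le s\sqrt{\lambda n}\,\big(3\Lambda+\tfrac13\bar W+Z\big).$$

**Step 3: Combining the bounds.** Multiply the last inequality by $\sqrt{N/n}$ and maximize over $n\le N$. This gives
$$\bar q^2\le\Lambda(7\Lambda+7\bar q+2Z).$$
If $\bar q>8\Lambda+Z/4$, then $\bar q(\bar q-7\Lambda)>8\Lambda^2+2Z\Lambda$, a contradiction. Hence $\bar q\le8\Lambda+Z/4$, and (A.5) gives $W_N\le170\Lambda+8Z$. Take $N=n+1\le2n$ and divide by $Kn$. Since $170\sqrt2<250$, the theorem follows. □

**Proof of Remark 2.** Lemma 1 still applies, and (A.4) now holds for all $n\ge1$. By (A.2) and Young's inequality, $b_n\le K\|w_n\|^2/4+2K\lambda c_n^2$. Substituting the chosen $c_n$ in (A.4) gives
$$m_ne_{n+1}\le(m_n-1)e_n-e_n+\frac{13s\sqrt\lambda}{K\sqrt{m_n}} .$$
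Summation yields $m_ne_{n+1}+\sum_{j\le n}e_j\le n_0e_1+26s\sqrt{\lambda n}/K$. Multiply by $2/n$. □

## Appendix B. Proof of Theorem 2

We first construct reference losses whose minimizer is hard to locate. We then lower each loss sharply near its minimizer, which creates a revenue peak that the seller is unlikely to find. The letters $\gamma$ and $C$ denote positive universal constants that may change between occurrences.

### B.1. The hard functions

Let $k=\lfloor d/2\rfloor$ and $\ell=d-k$, so that $\ell\ge k\ge3$. Write $x=(y,z)\in\mathbb R^k\times\mathbb R^\ell$. The unknown parameter is $\theta=(u,\Theta)\in\mathbb R^k\times\mathbb R^{\ell\times k}$, and we put $x^*=(u,\Theta u)$.

Under the prior, all entries of $\theta$ are independent centered Gaussians, with variance $1/k$ in $u$ and $1/\ell$ in $\Theta$. Call $\theta$ *regular* if $\|u\|\le32$ and $\|\Theta\|\le32$. An $\ell\times k$ standard Gaussian matrix has expected norm at most $\sqrt\ell+\sqrt k$ (Vershynin, 2018, Section 7.3). Hence $\mathsf E\|\Theta\|\le2$, and also $\mathsf E\|u\|\le1$. By Markov's inequality, $\theta$ is regular with probability at least $7/8$. For regular $\theta$ we have $\|x^*\|\le R_0/2$, where $R_0=2200$.

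Fix $\delta=e^{-40}$ and $\varphi(\omega)=\frac12+\frac1\pi\arctan\omega$. Fix a $C^2$ function $\chi$ that vanishes on $[0,R_0]$, satisfies $0\le\chi''\le1$, and has $\chi''=1$ on $[R_0+1,\infty)$. For parameters $r\in[k^{-1/2},1]$ and $H\ge1/r$, define
$$\rho=\|z-\Theta y\|,\qquad\tau=\rho^2/r^2,\qquad\omega=\langle u,y\rangle-\tfrac12\|y\|^2,$$
$$G_\theta(x)=H+1+\log(1+\tau)-\frac{\varphi(\omega)}{1+\tau}+\chi(\|x\|),$$
$$\zeta(x)=1-\big(1-\|x-x^*\|^2/\delta^2\big)_+^3,\qquad g_\theta(x)=\zeta(x)G_\theta(x).$$
Both $G_\theta$ and $g_\theta$ are $C^2$. We have $G_\theta\ge H$ and $g_\theta(x^*)=0$. Regarding $\tau$ as a separate variable,
$$\frac1{1+\tau}\le\partial_\tau G_\theta\le\frac2{1+\tau}. \tag{B.1}$$

**Lemma 2.** *There are universal constants $\gamma_1>0$ and $\kappa_0\ge6$ such that, for regular $\theta$ and all $x$:*

(i) $\langle x-x^*,\nabla g_\theta(x)\rangle\ge\gamma_1\|x-x^*\|^2$;

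(ii) $\|\nabla g_\theta(x)\|\le\gamma_1\kappa_0H\|x-x^*\|$;

(iii) $\|\nabla^2g_\theta(x)\|\le\gamma_1\kappa_0\max\{H,r^{-2}\}$;

(iv) *$g_\theta(x)=G_\theta(x)\ge H$ if $\|x-x^*\|\ge\delta$, and $0\le g_\theta(x)\le G_\theta(x)\le3H$ otherwise.*

**Proof.** If $\|x-x^*\|<\delta$, then $\rho\le33\delta\le1$ and $\chi(\|x\|)=0$. Thus $G_\theta\le H+1+\log(1+r^{-2})\le H+1+1/r\le3H$. This proves (iv).

For (i), let $\mathcal D=\langle x-x^*,\nabla\rangle$. Since $z-\Theta y$ is linear and vanishes at $x^*$, we have $\mathcal D\tau=2\tau$. Also $\mathcal D\omega=-\|y-u\|^2$. By (B.1) and $\|x^*\|\le R_0/2$,
$$\mathcal DG_\theta\ge\frac{2\tau+\varphi'(\omega)\|y-u\|^2}{1+\tau}+\tfrac12\|x\|\chi'(\|x\|).$$
Both terms are nonnegative. There are three cases.

- If $\|x\|\ge3R_0$, the second term is at least $\|x\|^2/4\ge\|x-x^*\|^2/9$.
- If $\|x\|<3R_0$ and $\tau\ge1$, the first term is at least $1\ge\gamma\|x-x^*\|^2$.
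- If $\|x\|<3R_0$ and $\tau<1$, then $\varphi'(\omega)\ge\gamma$, so the first term is at least $\rho^2+\gamma\|y-u\|^2$. Moreover, $\|x-x^*\|\le\rho+33\|y-u\|$.

Hence $\mathcal DG_\theta\ge\gamma\|x-x^*\|^2$ everywhere. With $\alpha=\|x-x^*\|^2/\delta^2$,
$$\mathcal Dg_\theta=\zeta\,\mathcal DG_\theta+6\alpha(1-\alpha)_+^2G_\theta .$$
For $\alpha\le1/2$, the second term is at least $3\alpha/2$. For $\alpha\ge1/2$, we have $\zeta\ge7/8$. This proves (i) and fixes $\gamma_1$.

The functions $v\mapsto\log(1+\|v\|^2)$ and $v\mapsto(1+\|v\|^2)^{-1}$ have gradient and Hessian bounded by $C$. The linear map $x\mapsto(z-\Theta y)/r$ has norm at most $33/r$. As a function of $y$, $\varphi(\omega)$ has gradient $\varphi'(\omega)(u-y)$ and Hessian $\varphi''(\omega)(u-y)(u-y)^{\mathsf T}-\varphi'(\omega)I$. Both are bounded by $C$, because $\|u-y\|^2=\|u\|^2-2\omega\le C(1+|\omega|)$. Finally, $\chi(\|x\|)$ has Hessian norm at most one and zero gradient at $x^*$. Therefore
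$$\|\nabla G_\theta\|\le C/r+\|x-x^*\|,\qquad\|\nabla^2G_\theta\|\le C/r^2 .$$
We also have $\zeta\le\min\{1,C\|x-x^*\|\}$, $\|\nabla\zeta\|\le C\|x-x^*\|$, and $\|\nabla^2\zeta\|\le C$. The derivatives of $\zeta$ vanish unless $\|x-x^*\|<\delta$, and in that case $G_\theta\le3H$. The product rule and $1/r\le H$ give (ii) and (iii) for a large enough $\kappa_0$. □

### B.2. Information in the reference model

In the *reference model*, $\theta$ is drawn from the prior. A learner chooses $x_t=(y_t,z_t)$ adaptively and observes $O_t=\eta G_\theta(x_t)+\xi_t$, where $\eta>0$ and the $\xi_t$ are independent standard Gaussians. Let $\mathcal H_t$ consist of the learner's random seed and the first $t$ observations. Thus $x_t$ is determined by $\mathcal H_{t-1}$.

We use the entropy isoperimetric inequality (Stam, 1959; Dembo, Cover, & Thomas, 1991). It states that a smooth density on $\mathbb R^k$ with finite variance, differential entropy $\mathrm{ent}$, and Fisher information matrix $\mathcal I$ satisfies $e^{2\,\mathrm{ent}/k}\operatorname{tr}\mathcal I\ge2\pi ek$. Applying it after the linear map $\mathcal I^{1/2}$ gives
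$$\mathrm{ent}\ge\tfrac k2\log(2\pi e)-\tfrac12\log\det\mathcal I. \tag{B.2}$$

**Lemma 3.** *If $\eta^2r^2T\le k^2/153$, the mutual information between $u$ and $\mathcal H_T$ in the reference model is at most $k$.*

**Proof.** Let $S_t^\Theta$ and $S_t^u$ be the gradients of the log-likelihood $-\frac12\sum_{j\le t}(O_j-\eta G_\theta(x_j))^2$ with respect to $\Theta$ and $u$. Define the $k\times k$ matrices
$$J_t^\Theta=\mathsf E[(S_t^\Theta)^{\mathsf T}S_t^\Theta\mid\mathcal H_t],\qquad J_t^u=\mathsf E[S_t^u(S_t^u)^{\mathsf T}\mid\mathcal H_t],\qquad M_t=2\ell^2I+J_t^\Theta+r^{-2}J_t^u .$$
For a fixed history, the posterior density is the Gaussian prior times a bounded, positive, smooth function whose logarithmic gradient grows at most linearly. These matrices are therefore finite, and the integrations by parts below are valid.

*Step 1: One observation.* By (B.1), $\nabla_\Theta\tau=-2r^{-2}(z-\Theta y)y^{\mathsf T}$, and $\nabla_uG_\theta=-\varphi'(\omega)y/(1+\tau)$, we have, whenever $\rho>0$,
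$$(\nabla_\Theta G_\theta)^{\mathsf T}\nabla_\Theta G_\theta+r^{-2}\nabla_uG_\theta(\nabla_uG_\theta)^{\mathsf T}\preceq17\rho^{-2}yy^{\mathsf T}.$$
The increments of the two scores are $\eta\xi_t\nabla_\Theta G_\theta(x_t)$ and $\eta\xi_t\nabla_uG_\theta(x_t)$, and $\xi_t$ is independent of $(\theta,\mathcal H_{t-1})$. Hence
$$\mathsf E[M_t\mid\mathcal H_{t-1}]\preceq M_{t-1}+17\eta^2\mu_t\,y_ty_t^{\mathsf T},\qquad\mu_t=\mathsf E\big[\|z_t-\Theta y_t\|^{-2}\mid\mathcal H_{t-1}\big]. \tag{B.3}$$
If $y_t=0$, the increments vanish and we set $\mu_t=0$.

*Step 2: A Hardy-type inequality.* We show that
$$\mu_t\,y_t^{\mathsf T}M_{t-1}^{-1}y_t\le(\ell-2)^{-2}\le9/\ell^2. \tag{B.4}$$
Assume $y_t\ne0$. In this step, expectations are under the posterior given $\mathcal H_{t-1}$. Its logarithmic gradient in $\Theta$ is $\Gamma=S_{t-1}^\Theta-\ell\Theta$. For $v\in\mathbb R^k$ and a smooth Lipschitz map $\Phi:\mathbb R^{\ell\times k}\to\mathbb R^\ell$, integration by parts gives
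$$\mathsf E\langle\Gamma v,\Phi(\Theta)\rangle=-\mathsf E\sum_{i,j}v_j\frac{\partial\Phi_i}{\partial\Theta_{ij}}. \tag{B.5}$$
The choice $\Phi=\Theta v$ yields $\mathsf E\langle\Gamma v,\Theta v\rangle=-\ell\|v\|^2$. Expanding $v^{\mathsf T}J_{t-1}^\Theta v=\mathsf E\|\Gamma v+\ell\Theta v\|^2$ then shows that
$$\mathsf E\|\Gamma v\|^2\le v^{\mathsf T}J_{t-1}^\Theta v+2\ell^2\|v\|^2\le v^{\mathsf T}M_{t-1}v. \tag{B.6}$$

Next take $\Phi=(\Theta y_t-z_t)/(\rho^2+\iota)$, where $\rho=\|z_t-\Theta y_t\|$ and $\iota>0$. The sum in (B.5) equals $\langle v,y_t\rangle$ times
$$\frac{\ell}{\rho^2+\iota}-\frac{2\rho^2}{(\rho^2+\iota)^2}\ge\frac{\ell-2}{\rho^2+\iota}.$$
Since $\|\Phi\|^2\le(\rho^2+\iota)^{-1}$, the Cauchy–Schwarz inequality and (B.6) give
$$(\ell-2)^2\langle v,y_t\rangle^2\,\mathsf E(\rho^2+\iota)^{-1}\le v^{\mathsf T}M_{t-1}v .$$
Let $\iota\downarrow0$ and choose $v=M_{t-1}^{-1}y_t$ to obtain (B.4).

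*Step 3: Summing over periods.* The function $\log\det$ is increasing and concave. By (B.3), (B.4), and the determinant formula for a rank-one update,
$$\mathsf E[\log\det M_t\mid\mathcal H_{t-1}]\le\log\det M_{t-1}+153\eta^2/\ell^2 .$$
Since $M_0=2\ell^2I$ and $J_T^\Theta\succeq0$,
$$\mathsf E\log\det\Big(I+\frac{J_T^u}{2\ell^2r^2}\Big)\le\frac{153\eta^2T}{\ell^2}.$$
The number $\beta=\ell^2r^2/k$ is at least one, so $\log(1+\beta a)\le\beta\log(1+a)$ for $a\ge0$. Applying this to each eigenvalue gives
$$\mathsf E\log\det\Big(I+\frac{J_T^u}{2k}\Big)\le\frac{153\eta^2r^2T}{k}\le k .$$

*Step 4: Entropy.* The logarithmic gradient in $u$ of the joint posterior at time $T$ is $\Gamma'=S_T^u-ku$. Under this posterior, integration by parts gives $\mathsf E[\langle v,\Gamma'\rangle\langle v,u\rangle]=-\|v\|^2$. As in (B.6), the second-moment matrix of $\Gamma'$ is therefore at most $2kI+J_T^u$.

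The score of the marginal posterior of $u$ is the conditional expectation of $\Gamma'$ given $u$. By Jensen's inequality, its Fisher information matrix is also at most $2kI+J_T^u$. The prior entropy of $u$ is $\frac k2\log(2\pi e/k)$. By (B.2), the mutual information is at most
$$\tfrac12\mathsf E\log\det(2I+J_T^u/k)\le\tfrac k2\log2+\tfrac k2\le k. \qquad\square$$

### B.3. Completion of the proof

**Step 1: The markets.** Set
$$H=\frac{\kappa_1}{\kappa_0},\qquad r^{-2}=\min\Big\{H^2,\frac{\kappa_2}{\kappa_0},k\Big\},\qquad h^2=\min\Big\{\frac{B^2}{R_0^2},\frac{\gamma_1\sigma k}{18Kr\sqrt T}\Big\},\qquad\epsilon=\frac{Kh^2}{\gamma_1}.$$
Then $r\in[k^{-1/2},1]$ and $H\ge1/r$. Since $k\ge d/3$ and $r^{-2}\ge\min\{\lambda,d\}/(3\kappa_0^2)$,
$$\epsilon H=\frac{L_1h^2}{\gamma_1\kappa_0}\ge\gamma L_1\mathcal E_T. \tag{B.7}$$
Let $\mathbf p_0$ be the center of $\mathcal P_0$, and fix any constant $f_0$. For regular $\theta$, define
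$$f_\theta(\mathbf p)=f_0-\epsilon\,g_\theta\Big(\frac{\mathbf p-\mathbf p_0}{h}\Big),\qquad\mathbf D(\mathbf p)=\frac{f_\theta(\mathbf p)}{\|\mathbf p\|^2}\,\mathbf p+\frac{\sigma}{\sqrt2\,\|\mathbf p\|}\,\boldsymbol\xi,$$
where $\boldsymbol\xi$ is a fresh standard Gaussian vector in each period.

By Lemma 2, $f_\theta$ satisfies A1 with constants $K,L_1,L_2$. Its maximizer $\mathbf p_0+hx^*$ lies in $\mathcal P_0$. The revenue is Gaussian with mean $f_\theta(\mathbf p)$ and variance $\sigma^2/2$, so A2 holds.

Given the price, the component of demand orthogonal to $\mathbf p$ is independent of the revenue and of $\theta$, and the seller can simulate it. A pricing policy is therefore equivalent to a randomized learner that queries $x_t=(\tilde{\mathbf p}_t-\mathbf p_0)/h$ and observes $\eta g_\theta(x_t)$ plus standard Gaussian noise, where $\eta=\sqrt2\epsilon/\sigma$. The choice of $h$ ensures $\eta^2r^2T\le k^2/153$.

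Let $\mathsf P_\theta$ be the law of this learner's history. Let $\mathsf P_\theta^0$ be the law for the same learner in the reference model with parameter $\theta$.

**Step 2: The minimizer is rarely approached in the reference model.** Let $\hat y$ be the first $k$ coordinates of $(\hat{\mathbf p}-\mathbf p_0)/h$. Let $\nu$ be the probability measure with mass $1/2$ at $\hat y$ and mass $1/(2T)$ at each $y_t$. Consider the event
$$A=\big\{\nu(\{y:\|y-u\|\le\delta\})\ge\delta^{k/2}\big\}.$$
The prior density of $u$ is at most $(k/2\pi)^{k/2}$, and the unit ball in $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Each ball of radius $\delta$ thus has prior mass at most $(\sqrt e\,\delta)^k$.

If $u$ and $\mathcal H_T$ were independent, Markov's inequality would give $A$ probability at most $(e\delta)^{k/2}=e^{-39k/2}$. Apply the data-processing inequality to the indicator of $A$, comparing the joint law with the product of its marginals. By Lemma 3, the probability of $A$ in the reference model is at most
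$$\frac{k+\log2}{39k/2}\le\frac18 .$$
Regular parameters have prior probability at least $7/8$. Hence some regular $\theta$ satisfies $\mathsf P_\theta^0(A^c)\ge3/4$. Fix this $\theta$.

**Step 3: Adding the peak.** Call period $t$ a *visit* if $\|x_t-x^*\|<\delta$. On $A^c$ there are fewer than $2T\delta^{k/2}$ visits. Define a third law $\mathsf P_\theta'$ by answering the first $\lfloor2T\delta^{k/2}\rfloor$ visits with mean $\eta g_\theta$ and all other queries with mean $\eta G_\theta$. By Lemma 2(iv), the likelihoods under $\mathsf P_\theta'$ and $\mathsf P_\theta$ agree on $A^c$.

The chain rule for relative entropy and Lemma 2(iv) give
$$\mathrm{KL}(\mathsf P_\theta^0\,\|\,\mathsf P_\theta')\le\tfrac12(3H\eta)^2\cdot2T\delta^{k/2}\le k^3\,16^ke^{-20k}\le\tfrac1{32}.$$
Here we used $H\le2^d\le2^{2k+1}$ and $\eta^2T\le k^3/153$. Pinsker's inequality now yields
$$\mathsf P_\theta(A^c)=\mathsf P_\theta'(A^c)\ge\tfrac34-\tfrac18\ge\tfrac12 .$$

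On $A^c$, at least $T/2$ periods are not visits, and each of them has revenue gap at least $\epsilon H$. On the same event $\|\hat y-u\|>\delta$, so $f^*-f_\theta(\hat{\mathbf p})\ge\epsilon H$. Consequently,
$$R(T,\Psi)\ge T\epsilon H/4,\qquad\mathsf E[f^*-f_\theta(\hat{\mathbf p})]\ge\epsilon H/2 .$$
By (B.7), these are the first two claims of Theorem 2. The third follows from the second and (2). □
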